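# A Tight Bound on Pure Dynamic Programming for Quotient Vertex-Cuts in Planar Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately pure dynamic programming can approximate minimum quotient vertex-cuts in planar graphs. A pure dynamic program may depend arbitrarily on the graph and its vertex weights. It processes the vertex costs only with $\min$ and $+$, and at the end divides table entries by numbers no larger than the total weight $W$. The table of Amir, Krauthgamer and Rao, which achieves ratio $7/3+\epsilon$, is such a program.

We prove unconditionally that, for small $\epsilon$ and every $n\ge 1/\epsilon$, ratio $1+\epsilon$ requires size $n^{\Omega(\log 1/\epsilon)}$ on some planar graph with at most $n$ vertices and $W\le 1/\epsilon$. This is tight up to the constant in the exponent, since size $W^{O(1)}n^{O(\log 1/\epsilon)}$ always suffices. For polynomially bounded weights, exact programs have worst-case size $n^{\Theta(\log n)}$, whereas for edge-cuts polynomial size is enough.

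The proof rests on an example that does not depend on the model: a planar graph in which every $(1+\epsilon)$-approximate quotient vertex-cut is a checkerboard of side $\Omega(\log 1/\epsilon)$.

**Keywords:** dynamic programming, lower bounds, planar graph, quotient cut, tropical circuit, vertex separator

## 1. INTRODUCTION

Sparse cuts drive many divide-and-conquer algorithms, and in planar graphs they are often found by dynamic programming over curves in the plane. We study the vertex version of the problem. Let $G(V,E)$ be a connected graph on $n\ge2$ vertices, with nonnegative integer vertex costs $c$ and weights $w$, and let $W=w(V)\ge1$. A *vertex-cut*, or simply a cut, is a partition $(A,B,C)$ of $V$ with no edge between the *sides* $A$ and $B$. Parts may be empty. The *denominator* of the cut is
$$D(A,B,C)=\min\{w(A),w(B)\}+w(C),$$
and its *quotient* is $c(C)/D$, or $\infty$ if $D=0$. We write $\mathrm{OPT}(c)$ for the minimum quotient.

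For edge-cuts in planar graphs, Park and Phillips [12] find the minimum quotient exactly in time polynomial in $n$ and $W$. Vertex-cuts are harder to handle, because many curves can pass through one vertex whose cost is paid only once. Amir, Krauthgamer and Rao [2] let their table remember $O(d)$ such vertices at a time. They obtain ratio $1+\frac43(1+\frac1d)$ in time $O(Wn^{3+2d})$, and suggest that an extension of the table could give an approximation scheme for uniform weights and costs. We ask how far any such table can go on the general problem.

### 1.1 Related work

Feige, Hajiaghayi and Lee [3] extended constant factor approximation to graphs that exclude a fixed minor. With weights written in binary, the planar problem is weakly NP-hard. With polynomially bounded weights and costs, the strongest lower bound we know of is due to Abboud, Cohen-Addad and Klein [1]. Assuming the $(\min,+)$-convolution conjecture, they rule out time $O(n^{2-\delta})$ for exact quotient edge-cuts. This carries over to vertex-cuts by subdividing edges.

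We model dynamic programs by tropical circuits, following Jerrum and Snir [4] and Jukna [5]. Jukna and Seiwert [6] proved the first lower bounds for approximation in this model. Lower bounds governed by width parameters are known for independent set [9], for connectivity problems [7], and, in the monotone arithmetic model, for homomorphism polynomials [8]. From this literature we take the standard step of splitting a computation at a balanced gate and exchanging the halves. We know of no earlier superpolynomial bound of this kind for quotient cuts in planar graphs.

### 1.2 Our results

Our main result, Theorem 4.1, concerns the programs of Definition 2.1. For small $\epsilon$ and $n\ge1/\epsilon$, ratio $1+\epsilon$ requires size $n^{\Omega(\log1/\epsilon)}$, even when $W\le1/\epsilon$. It has three consequences in this model.

- Programs of size $(nW)^{O(d)}$, such as the tables of [2], cannot guarantee a ratio better than $1+2^{-O(d)}$.
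- Ratio $1+\epsilon$ is impossible in size $f(\epsilon)(nW)^{O(1)}$, for any function $f$.
- Exact programs need size $n^{\Omega(\log n)}$ even when $W\le n$. This separates vertex-cuts from edge-cuts.

Theorem 5.1 gives matching programs, of size $W^{O(1)}n^{O(\log1/\epsilon)}$ for ratio $1+\epsilon$ and $n^{O(\log 2W)}$ for the exact value.

Theorem 3.1 limits structural theorems like that of [2], however they are used. If we restrict attention to cuts whose components and cut vertices form a graph of treewidth at most $d$, then on some planar graphs we lose a factor of $1+2^{-O(d)}$.

The size bound is not a hardness result for general algorithms. It does not cover algorithms that subtract costs, take maxima, branch on costs, or rescale intermediate entries. The hard instances have non-uniform weights and costs.

### 1.3 Techniques

The lower bound needs optimal cuts that are complicated, and the quotient objective discourages these. In a uniform checkerboard, a straight line across the board has a much better quotient than the checkerboard itself. We therefore order the squares by rapidly decreasing weight. Each square shares an expensive cut vertex with two heavier squares of opposite colors. Cutting off the square alone is then expensive, while the intended cut pays for that vertex anyway. Ordering the squares recursively, in the manner of an H-tree layout, keeps the weights of a $K\times K$ board down to $2^{O(K)}$.

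Each shared vertex has $N$ possible positions, and we show that a program must remember $\Omega(K)$ of them at once. The main difficulty is that two different cuts cross. A solution assembled from halves of both might compensate for a gap in one place by a surplus in another. We exclude this by induction from the heavy squares to the light ones.

**Organization.** Section 2 defines the model. Section 3 constructs the example, and Section 4 derives the lower bound. Section 5 gives the matching upper bound.

## 2. PRELIMINARIES

Logarithms are to base 2. For a vector $m$ indexed by $V$, the *mass* of $S\subseteq V$ is $m(S)=\sum_{v\in S}m(v)$. We write $\mathbf 1_S$ for the indicator vector of $S$. The graph $G/C$ is obtained from $G$ by contracting each component of $G-C$ to a node.

### 2.1 Pure dynamic programs

DEFINITION 2.1. *Fix $G$ and $w$. A* program *is a circuit whose inputs are the costs $c(v)$ and the constant $0$, and whose gates compute $\min$ or $+$ of two arguments. It has outputs $O_1,\dots,O_r$ with fixed* divisors *$0<\Delta_i\le W$. Its* value *is $\min_i O_i(c)/\Delta_i$, and its* size *is its number of gates. It has* ratio *$\rho$ if, for every $c$, its value lies between $\mathrm{OPT}(c)$ and $\rho\cdot\mathrm{OPT}(c)$.*

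The bound on the divisors admits every possible denominator of a cut. The table of [2, Section 4.5], together with the single-vertex cuts that their algorithm tries, is a program. Their analysis bounds its value in exactly this sense. The shortest path computation of [12], carried out by the Bellman–Ford recurrence, is an exact program of size $(nW)^{O(1)}$ for edge-cuts, with edge costs as inputs.

### 2.2 Produced vectors

A *derivation* at a node of the circuit is a tree obtained by unfolding the circuit from that node, keeping both arguments of each $+$ gate and one argument of each $\min$ gate. It *produces* the vector $m$ in which $m(v)$ counts the leaves labeled $c(v)$. Each node computes the minimum of $c\cdot m$ over the vectors produced there. Replacing a subtree of a derivation by another derivation at the same gate gives again a derivation.

Call $c$ *valid* if $c(C)\ge D(A,B,C)$ for every cut, that is, if $\mathrm{OPT}(c)\ge1$. Since the value of a program with ratio $\rho$ is at least $\mathrm{OPT}(c)$, every vector $m$ produced at an output with divisor $\Delta$ satisfies
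$$c\cdot m\ge\Delta\qquad\text{for all valid }c.\tag{1}$$

## 3. STRUCTURAL LOWER BOUND

THEOREM 3.1. *Let $K=2^h+1$ with $h\ge1$, and let $N\ge2$. There is a connected planar graph $G$ with $O(K^2N^2)$ vertices, weights of total $W=2^{O(K)}$, and costs, with the following property. The minimum quotient is $1$, and for every cut $(A,B,C)$ of quotient less than $1+1/W$, the graph $G/C$ contains a subdivision of the $(K+1)\times(K+1)$ grid.*

We construct one weighted graph and many suitable cost vectors, since Section 4 needs all of them.

### 3.1 The graph and its cuts

Start with a board of $K\times K$ square *cells*. Call its grid points *posts* and its grid edges *segments*. Put $L=3(N+1)$ and subdivide every segment into a path with $3L$ edges. The boundary cycle of a cell is its *rim*.

Inside each cell $f$, draw $L$ concentric copies of the rim, at *depths* $1,\dots,L$. The rim itself has depth $0$. Join corresponding vertices at consecutive depths. Add a *center*, also denoted $f$, adjacent to all vertices of depth $L$. The *column* of a rim vertex $t$ in $f$ is the path from $t$ through its copies to the center. This defines $G$. Posts and centers are the two *kinds* of *terminals*.

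Each segment has two *marks*, at distance $L$ from its two ends. A *placement* $p$ chooses on each segment $e$ a *junction* $z_e$ between the marks, whose distance from either mark is a positive multiple of 3. There are $N$ choices per segment. We make one exception. Let $f_0$ be the top right cell, $e_0$ its top segment, and $u_0$ an end of $e_0$. The junction of $e_0$ is the same vertex $z_0$ in all placements.

For an end $u$ of $e$, let $a_p(u,e)\in\{3,6,\dots,3N\}$ be the distance from $z_e$ to the mark of $e$ nearest $u$. Define a depth function $\delta_p$ on the rim of each cell as follows.

- Between the two marks of $e$, let $\delta_p(t)$ be the distance along $e$ from $t$ to $z_e$.
- Suppose $e'$ follows $e$ clockwise at a corner $u$. On the stretch from the mark of $e$ through $u$ to the mark of $e'$, the function starts at $a_p(u,e)$. It moves by one per step toward $a_p(u,e')$, and stays constant once it arrives.

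The function changes by at most one per step, is at most $3N$, and vanishes only at junctions. Let $C_p$ contain the vertex of depth $\delta_p(t)$ in each column $t$ of each cell. Let $A_p$ contain the shallower vertices, and $B_p$ the deeper ones and the centers. Then $(A_p,B_p,C_p)$ is a cut, and all posts lie in $A_p$.

A *flag* is a triple $(u,e,f)$ in which $e$ is a segment of the cell $f$ and $u$ is an end of $e$. Its column is the column in $f$ of the mark of $e$ nearest $u$. Its *checkpoint* is the vertex of $C_p$ in that column. Junctions and checkpoints are the *critical* vertices of $p$. They are indexed by segments and flags, and their number is
$$\kappa=2K(K+1)+8K^2\le12K^2.$$

A *link* is a connected vertex set that contains a post and a center. For every $y\in C_p$, some link meets $C_p$ only in $y$: take a column containing $y$, and continue from its top along the rim to a post without passing another junction. Let $P_0$ be the link that runs from $u_0$ along $e_0$ to $z_0$ and then down to $f_0$. It meets every $C_p$ only in $z_0$.

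### 3.2 Levels and weights

We partition the terminals into levels $0,1,\dots,s$. Terminals in lower-numbered levels are called *older*. Level 0 consists of the *roots* $u_0$ and $f_0$. Let $n_j$ be the size of level $j$.

PROPOSITION 3.2. *The levels can be chosen so that each level $j\ge1$ contains terminals of only one kind, $\sum_{j\ge1}\log(5n_j^2)=O(K)$, and every non-root terminal $x$ has a segment $e(x)$ as follows.*

1. *If $x$ is a post, then $e(x)$ joins $x$ to an older post and lies on a cell with an older center.*
2. *If $x$ is a center, then $e(x)$ separates its cell from a cell with an older center, and both ends of $e(x)$ are older than $x$.*

PROOF. Level 1 consists of the two posts of $f_0$ next to $u_0$, and level 2 of its remaining post. We continue in rounds. A round places a set of new cells, each sharing a segment with a previously placed cell. Their centers form one level. Their new posts, if any, form the next level. Both conditions hold, since the two ends of the shared segment are already placed and each other post of the new cell is next to one of them.

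Index the cells by $\{0,\dots,2^h\}^2$. First place the boundary cells, one per round. Then run phases $i=1,\dots,h$. Before phase $i$, the placed cells are those with a coordinate divisible by $2^{h-i+1}$. The remaining cells form $4^{i-1}$ squares. In all these squares in parallel, place the middle row and then the middle column, one cell per square per round.

Phase $i$ has fewer than $2^{h-i+2}$ rounds, and its levels have size at most $2\cdot4^{i-1}$. The sum in the statement is therefore $O(K)+\sum_i 2^{h-i}\cdot O(i)=O(K)$. $\square$

Set $M_{s+1}=\kappa+2$. For $j=s,\dots,1$, set
$$w_j=(n_j+2)M_{j+1},\qquad \pi_j=w_j+M_{j+1},\qquad M_j=n_j\pi_j+M_{j+1}.$$
Each terminal of level $j\ge1$ gets weight $w_j$, and we call $\pi_j$ its *price*. By induction,
$$\sum_{i\ge j}n_i\pi_i+(\kappa+1)=M_j-1.\tag{2}$$
In particular, the levels from $j$ onward weigh less than $M_j$ in total.

Put $M=M_1$. Choose the weights of the roots so that the posts weigh $M$ in total, and so do the centers. Give $z_0$ weight $M$, and all remaining vertices weight $0$. Since $M_j\le5n_j^2M_{j+1}$, we have $W=3M=2^{O(K)}$. Every cut $(A_p,B_p,C_p)$ has denominator $2M$.

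### 3.3 Valid costs

A link *holds* a terminal $x$ if it contains $x$ and an older terminal of the other kind. It is an *anchor* for $x$ if it contains $x$, an older post and an older center. Every anchor for $x$ holds $x$.

We use cost vectors of the form
$$c=2W\cdot\mathbf 1_F+\gamma\cdot\mathbf 1_{\{z_0\}}+\sum_T \mathrm{price}(T)\cdot\mathbf 1_T.\tag{3}$$
Here $F$ contains all terminals and $P_0\setminus\{z_0\}$, but not $z_0$. The sum includes, for each non-root terminal $x$, a link $T_x$ that holds $x$ and has the price of $x$. The *budget* of $c$ is $\gamma$ plus the sum of all prices in (3).

LEMMA 3.3. *The vector $c$ is valid in each of the following cases.*

*(a) Every $T_x$ is an anchor. The sum may include extra links, with nonnegative integer prices totaling at most $\kappa+1$. The budget is $2M$.*

*(b) Some link $Q\subseteq F$ contains a post and a center, the larger of whose levels is $\ell$. If $\ell\ge1$, let $x^*$ be the one of level $\ell$, and omit $T_{x^*}$ from the sum. For terminals $x$ of level below $\ell$, the link $T_x$ is an anchor. There are no extra links, and the budget is $2M-1$.*

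*Moreover, in case (a), a cut with $c(C)=D>0$ has $C\cap F=\emptyset$, and has all posts on one side and all centers on the other.*

PROOF. By (2), $\gamma\ge M$, and $\gamma>M$ in case (a). If $C$ meets $F$, then $c(C)\ge2W>D$. So assume that it does not.

*Case 1: the roots are on the same side.* Then $P_0\setminus\{z_0\}$ is on that side, and $z_0$ is on that side or in $C$. Let $Z$ be the set of terminals on the other side, so that $D\le w(Z)+w(C)$. The term $w(C)$ is $M$ if $z_0\in C$ and $0$ otherwise, so $\gamma$ pays for it.

Suppose $Z\neq\emptyset$. Let $j$ be the oldest level that meets $Z$, and let it contain $r$ members of $Z$. None of these is $x^*$, because $x^*$ is on the same side as its older partner in $Q$. The link of each of them contains an older terminal, which is outside $Z$. Hence $C$ meets all $r$ links, and pays
$$r\pi_j\ge rw_j+M_{j+1}>w(Z).$$
Thus $c(C)\ge D$. In case (a), the inequality is strict whenever $D>0$.

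*Case 2: the roots are on different sides,* say $u_0\in A$ and $f_0\in B$. Then $z_0\in C$. Call a terminal *misplaced* if it is a post in $B$ or a center in $A$.

If no terminal is misplaced, then $C$ meets every link. This is impossible in case (b), and in case (a) it gives $c(C)\ge2M=D$.

Otherwise, let $j\ge1$ be the oldest level with misplaced terminals, and let it contain $r$ of them. They are all of one kind, so the side they have left weighs at most $M-rw_j+M_{j+1}$. Therefore
$$D\le2M-rw_j+M_{j+1}.$$

The set $C$ meets $T_x$ for every $x$ of level below $j$. At level $j$, it meets $T_x$ whenever $x$ is correctly placed or $T_x$ is an anchor. In case (b), one of the two terminals named in $Q$ is misplaced. So $j\le\ell$, and if $j=\ell$ then $x^*$ is among the $r$ misplaced terminals. In all cases, $C$ misses at most $r-1$ priced links of level $j$.

By (2), the links of younger levels and the extra links have total price at most $M_{j+1}-1$. Hence
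$$c(C)\ge(2M-1)-(r-1)\pi_j-(M_{j+1}-1).$$
It follows that $c(C)-D\ge w_j-(r+1)M_{j+1}>0$. $\square$

For a placement $p$, define $c_p$ by case (a), with the following choices. Take $F=V\setminus C_p$. Let $T_x$ be the segment $e(x)$ together with the one or two columns of its junction. This is an anchor by Proposition 3.2. For each critical vertex $y$, add an extra link of price 1 that meets $C_p$ only in $y$.

Every priced link meets $C_p$ in exactly one vertex, and that vertex is critical. Thus $c_p(C_p)=2M$, and $\mathrm{OPT}(c_p)=1$.

PROOF OF THEOREM 3.1. Use the costs $c_p$ for any $p$. By integrality, a cut of quotient less than $1+1/W$ has $c_p(C)=D>0$. By Lemma 3.3, $C\subseteq C_p$ and $C$ meets every link. Hence $C=C_p$.

The columns of junctions contain no vertex of $A_p$, so distinct posts lie in distinct components of $G-C_p$. These components and the junctions form the required subdivision. $\square$

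## 4. LOWER BOUND FOR DYNAMIC PROGRAMS

THEOREM 4.1. *There are constants $\epsilon_0,\eta>0$ such that the following holds for all $0<\epsilon\le\epsilon_0$ and $n\ge1/\epsilon$. There is a connected planar graph with at most $n$ vertices and total weight $W\le1/\epsilon$ for which every program of ratio $1+\epsilon$ has size at least $n^{\eta\log(1/\epsilon)}$.*

**Proof outline.** Fix the graph of Section 3 and a program of ratio $1+\epsilon$, where $\epsilon\le1/(2W)$. We assign to each placement a derivation and split it at a gate (Section 4.1). We then study two placements that are split in the same way (Section 4.2). Finally, we show that few placements can be split in any one way (Section 4.3).

### 4.1 A placement yields a derivation

PROPOSITION 4.2. *For every placement $p$, some output with divisor greater than $2M-1$ produces a vector $m_p$ that vanishes outside $C_p$ and equals $1$ on all critical vertices of $p$.*

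PROOF. Since $\mathrm{OPT}(c_p)=1$, some output with divisor $\Delta$ produces a vector $m_p$ with
$$c_p\cdot m_p\le(1+\epsilon)\Delta\le\Delta+\tfrac12<2W.$$
So $m_p$ vanishes outside $C_p$.

Let $y$ be critical. Change the price of its extra link by $\pm1$, and change $\gamma$ by $\mp1$. Both resulting vectors are valid by Lemma 3.3(a). Then (1) gives
$$c_p\cdot m_p\pm\big(m_p(y)-m_p(z_0)\big)\ge\Delta.$$
Hence $|m_p(y)-m_p(z_0)|\le\frac12$, and all critical vertices have the same integer multiplicity $\mu$. Consequently
$$0<\Delta\le c_p\cdot m_p=2M\mu\le\Delta+\tfrac12\le3M+\tfrac12.$$
This forces $\mu=1$ and $\Delta\ge2M-\frac12$. $\square$

Fix a derivation of $m_p$. The junctions on the bottom segments of the $K^2$ cells label one leaf each. Descend from the root, always into a child with the most such leaves, until at most $2K^2/3$ remain. At least $K^2/3$ then remain.

Let $x_p$ be the vector produced by the subtree reached. Its values on the critical vertices form a *pattern* $\sigma$, which assigns 0 or 1 to each segment and each flag. Call two placements *equivalent* if their descents end at the same gate with the same pattern.

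### 4.2 Exchanging two derivations

Let $p$ and $p'$ be equivalent, with pattern $\sigma$. Exchanging their subtrees shows that
$$m=x_p+(m_{p'}-x_{p'})\qquad\text{and}\qquad m'=x_{p'}+(m_p-x_p)$$
are both produced at outputs with divisor greater than $2M-1$. Both vanish outside $C_p\cup C_{p'}$.

Suppose a set $T$ meets $C_p$ exactly in its critical vertex of index $\alpha$, and meets $C_{p'}$ exactly in its critical vertex of index $\beta$. Then
$$m(T)=1+\sigma(\alpha)-\sigma(\beta),\qquad m'(T)=1-\sigma(\alpha)+\sigma(\beta).\tag{4}$$
In particular, $z_0$ and every segment have mass 1 under both vectors. So does the *spoke* of a flag $(u,e,f)$, which runs from $u$ along $e$ to the nearest mark and down its column to $f$. Also, if $T$ has positive mass under both vectors, then $\sigma(\alpha)=\sigma(\beta)$.

We need two kinds of connected sets that run between the cuts.

**Corridors.** Suppose that on an interval of a rim, one of the two depth functions is $\delta$ and the other is at least $\delta+3$. The *corridor* over this interval consists of the vertices at depths $\delta(t)+1$ and $\delta(t)+2$ in its columns $t$. It avoids both cuts. It is connected, because $\delta$ changes by at most one per step.

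**Arms.** Let $(u,e,f)$ be a flag such that $p$ and $p'$ have different junctions on $e$. Call the placement whose junction is closer to $u$ *near*, and the other *far*. Between the mark nearest $u$ and the near junction, the far depth exceeds the near depth by at least 3. The *arm* $J(u,e,f)$ consists of the corridor in $f$ over this interval, together with the part of the flag's column strictly below the near checkpoint.

The arm is connected, and it contains $f$ and a neighbor of the near junction. It avoids the near cut, and meets the far cut only in its checkpoint. Adding the path along $e$ from $u$ to the near junction gives a link $Q(u,e,f)$. By (4),
$$\text{if $Q(u,e,f)$ has positive mass under $m$ and $m'$, then }\sigma(e)=\sigma(u,e,f).\tag{5}$$

PROPOSITION 4.3. *Every link has positive mass under both $m$ and $m'$.*

PROOF. We use induction on $\ell\ge0$ to prove this for links that contain a post and a center of level at most $\ell$. Assume the claim, for both vectors, for all smaller values of $\ell$. By symmetry it suffices to treat $m$.

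We first show that every non-root terminal $x$ of level below $\ell$ has an anchor of mass 1. Let $e=e(x)$ have ends $u$ and $v$. Call a cell on $e$ *relevant* if its center is $x$ or is older than $x$. By Proposition 3.2, any connected set containing $e$ and the relevant centers is an anchor for $x$. The posts $u,v$ and the relevant centers all have level below $\ell$.

If $p$ and $p'$ have the same junction on $e$, take $e$ and the columns of that junction. This set has mass 1 by (4).

Otherwise, name the ends so that $p$ is near at $u$, and hence $p'$ is near at $v$. For each relevant cell $f$, the induction hypothesis and (5) give $\sigma(u,e,f)=\sigma(e)=\sigma(v,e,f)$. Therefore
$$m\big(J(u,e,f)\big)=1-\sigma(e),\qquad m\big(J(v,e,f)\big)=\sigma(e).$$
One of these two arms has mass 0. Attaching such an arm to $e$ for each relevant cell gives an anchor of mass 1.

Now suppose that a link $Q$ of mass 0 contains a post and a center, the larger of whose levels is $\ell$. Then $z_0\notin Q$. Apply Lemma 3.3(b), with $F$ consisting of $Q$, the terminals and $P_0\setminus\{z_0\}$. For terminals of level below $\ell$, use the anchors just found. Hold every other non-root terminal by a spoke to an older terminal, which exists by Proposition 3.2.

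The set $F$ has mass 0, while $z_0$ and all priced links have mass 1. The resulting valid vector $c$ thus satisfies $c\cdot m=2M-1$. This contradicts (1). $\square$

COROLLARY 4.4. *Let the segments $e,e'$ meet at a corner $u$ of a cell $f$. In an equivalence class with $\sigma(e)\ne\sigma(e')$, the pair $(z_e,z_{e'})$ takes fewer than $2N$ values.*

PROOF. The difference $a_p(u,e)-a_p(u,e')$ has $2N-1$ possible values. If the corollary fails, the class therefore contains $p,p'$ with
$$a_{p'}(u,e)-a_p(u,e)=a_{p'}(u,e')-a_p(u,e')=d\ge3.$$
Both junctions differ. So (5) and Proposition 4.3 give $\sigma(e)=\sigma(u,e,f)$ and $\sigma(e')=\sigma(u,e',f)$.

On the stretch of the rim of $f$ around $u$, between the two marks, we have $\delta_{p'}=\delta_p+d$. Form a link as follows. Go from $u$ along $e$ to the mark, descend its column to the corridor, follow the corridor to the column of $(u,e',f)$, and descend to $f$.

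This link meets $C_p$ only in its checkpoint for $(u,e,f)$, and meets $C_{p'}$ only in its checkpoint for $(u,e',f)$. By (4) and Proposition 4.3, these two flags have the same value under $\sigma$. Hence $\sigma(e)=\sigma(e')$, a contradiction. $\square$

### 4.3 Counting the gates

PROPOSITION 4.5. *The program has size at least $2^{-12K^2}(N/2)^{K/3}$.*

PROOF. Fix a class with pattern $\sigma$. For each row of cells, list the left and then the bottom segment of each cell, from left to right. For each column of cells, list the bottom and then the left segment of each cell, from bottom to top. Consecutive segments in a list meet at a corner of a cell. The row lists are pairwise disjoint, and so are the column lists. Every row list meets every column list, and no list contains $e_0$.

If $\sigma$ is identically 0 on one row list and identically 1 on another, then it is non-constant on all $K$ column lists. Otherwise, one of the two values occurs only in non-constant row lists. Each value occurs on at least $K^2/3$ bottom segments, so there are then at least $K/3$ non-constant row lists.

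Either way, Corollary 4.4 applies to at least $K/3$ disjoint pairs of segments. The class therefore contains at most a $(2/N)^{K/3}$ fraction of all placements. Each gate accounts for at most $2^\kappa\le2^{12K^2}$ classes, and the bound follows. $\square$

PROOF OF THEOREM 4.1. Fix a constant $b\ge240$ such that the graph of Section 3 always has $2W\le2^{bK}$. Take the largest $K=2^h+1$ with $2^{bK}\le1/\epsilon$, and take $N=\lfloor n^{1/3}\rfloor$. Then $\epsilon\le1/(2W)$.

If $\epsilon_0$ is small enough, then $K\ge\log(1/\epsilon)/(2b)$ and $N/2\ge n^{3/10}$. The graph then also has $O(n^{2/3}\log^2n)\le n$ vertices. Finally, $2^{12K}\le n^{12/b}\le n^{1/20}$. Proposition 4.5 gives size at least $n^{K/10-K/20}=n^{K/20}$. $\square$

Taking $\epsilon=1/n$ gives the bound $n^{\Omega(\log n)}$ for exact programs.

## 5. A MATCHING ALGORITHM

THEOREM 5.1. *For every weighted connected planar graph and $0<\epsilon\le\frac12$, there is a program of ratio $1+\epsilon$ and size $W^{O(1)}n^{O(\log1/\epsilon)}$. There is also a program of ratio $1$ and size $n^{O(\log2W)}$.*

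The proof uses ball growing as in [10], and the spanning tree weights and averaging argument of [12]. It also uses the decomposition into level sets from [2], and the fundamental cycles of a breadth-first tree as in [11].

Both $\mathrm{OPT}(c)$ and the value of a program are continuous in $c$. We may therefore analyze positive real costs only.

### 5.1 A near-optimal cut of small radius

LEMMA 5.2. *For every integer $t\ge2$, some cut has quotient at most $(1+2^{2-t})\mathrm{OPT}(c)$ and has $G/C$ of radius at most $4t+4$. If $t\ge\log W+2$, this cut can be taken to be optimal.*

PROOF. Let $(A,B,C)$ be optimal, with quotient $q>0$, and put $\mu=\min\{w(A),w(B)\}$. If $\mu=0$, then by averaging some cut $(\emptyset,V\setminus\{v\},\{v\})$ is optimal, and its radius is 1. So assume $\mu>0$.

Put $r(v)=c(v)/q-w(v)$. Single-vertex cuts show that $r\ge0$. Every cut satisfies
$$r(C')\ge\min\{w(A'),w(B')\},\tag{6}$$
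and $r(C)=\mu$. Below, "component" means a component of $G-C$. We derive two facts from (6).

(i) If a union $Z$ of components has at most half of their total weight, then its neighborhood $\Gamma(Z)\subseteq C$ satisfies $w(Z)\le r(\Gamma(Z))$. To see this, apply (6) to the cut with side $Z$ and cut set $\Gamma(Z)$.

(ii) For $S\subseteq C$, the components adjacent to $S$ weigh at least $2r(S)$. Indeed, let $Y$ be the union of those that lie in $A$. Moving $Y\cup S$ into $B$ gives a cut. So $\mu-r(S)\ge\mu-w(Y)$, that is, $w(Y)\ge r(S)$. The same holds for those in $B$.

Run a breadth-first search in $G/C$. Choose a layer $i_0$ such that the components before it, and those after it, each have at most half of the total component weight. For $k\ge1$, let $Z_k$ be the union of the components in layers $i_0+k$ and beyond. By (i), $w(Z_1)\le\mu$. By (i) and (ii), $w(Z_{k+2})\le w(Z_k)/2$. Hence $w(Z_{2t+1})\le2^{-t}\mu$. The same bound holds for the layers up to $i_0-2t-1$.

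Let $S$ consist of the vertices of $C$ at least $2t+2$ layers away from $i_0$. Let $Y$ be the union of the components of $A$ adjacent to $S$. Then $w(Y)\le2^{1-t}\mu$. Move $Y\cup S$ into $B$, and put $C'=C\setminus S$.

The new cut has cost at most $q(\mu+w(C'))$ and denominator at least $\mu-w(Y)+w(C')$. This gives the stated ratio. If $t\ge\log W+2$, then $w(Y)<1$, so $w(Y)=0$ and the cut is optimal.

The layers up to $i_0-2t-2$, if there are any, are connected and avoid $C'$. They thus lie in one node of $G/C'$. Every vertex of $C'$ is within distance $4t+3$ of that node, or of the search root if there are no such layers. Every other node is adjacent to $C'$. $\square$

### 5.2 The table

Embed $G$ in the plane, and subdivide each edge by a midpoint to obtain $G^\circ$. Call the edges of $G^\circ$ *darts*, and direct each dart $d=(v,e)$ from the vertex $v$ to the midpoint of $e$. Let $d^+$ be the next dart clockwise around $v$. Designate one dart at each $v\in V$.

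Fix a spanning tree of $G^\circ$ rooted at a vertex $v_0$. Summing along tree paths gives integers $\tau(d)$ such that every function $g$ on the vertices of $G^\circ$ with $g(v_0)=0$ satisfies
$$\sum_{v\in V}w(v)g(v)=\sum_{d=(v,e)}\tau(d)\big(g(e)-g(v)\big).\tag{7}$$

An *atom* is a dart $d=(v,e)$ together with a bit $b$. It carries four quantities, which we extend additively to multisets of atoms.

- Its *signature* is the following vector, indexed by darts and faces:
$$\mathbf 1_d-\mathbf 1_{d^+}+b\,(\mathbf 1_{\mathrm{left}(d)}-\mathbf 1_{\mathrm{right}(d)}).$$
- Its value of $\lambda$ is $b\,\tau(d)$ modulo $W$.
- Its *cost* and its value of $\omega$ are $c(v)$ and $w(v)$ if $d$ is designated, and both are 0 otherwise.

Fix a width $\beta\ge4$. A table entry is indexed by a number of atoms between 1 and $2|E|$, a signature of $\ell_1$-norm at most $\beta$, a residue $\lambda\in\{0,\dots,W-1\}$, and a value $\omega\in\{0,\dots,W\}$.

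An entry for one atom is the least cost of an atom with that index. Any other entry is the least sum of two entries whose indices add up to its own. Entries with no candidates are dropped.

The outputs are the entries with signature 0 and $0<\lambda+\omega\le W$. Their divisors are $\min\{\lambda+\omega,W-\lambda\}$. This is a program of size $W^{O(1)}n^{O(\beta)}$.

### 5.3 An entry yields a vertex-cut

PROPOSITION 5.3. *The value of the program is at least $\mathrm{OPT}(c)$.*

PROOF. Consider a multiset of atoms that attains an output. The dart coordinates of its signature vanish. So all darts at a vertex $v$ occur equally often, say $k(v)$ times.

Let $y(d)$ count the occurrences of $d$ with bit 1. The face coordinates vanish, so the signed sum of $y$ around every face, and hence around every cycle, is zero. Therefore $y(v,e)=g(e)-g(v)$ for an integer function $g$ with $g(v_0)=0$. In particular,
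$$g(v)\le g(e)\le g(v)+k(v)\quad\text{for every dart }(v,e).$$
It follows that, for every integer $j$, we obtain a cut from
$$A_j=\{v:j\le g(v)\},\qquad C_j=\{v:g(v)<j\le g(v)+k(v)\},$$
with $B_j$ the rest of $V$.

Let $j$ range over a sufficiently large interval. Put $a_j=w(A_j)$ and $\omega_j=w(C_j)$. The costs $c(C_j)$ sum to the cost of the multiset, and $\sum\omega_j=\omega$. By (7), $\sum a_j\equiv\lambda\pmod W$.

The denominators are $D_j=\min\{a_j+\omega_j,W-a_j\}$. Let $I$ be the set of indices at which the second term is the minimum, and put
$$X=\sum_{j\notin I}a_j-\sum_{j\in I}(W-a_j)\equiv\lambda\pmod W.$$
If $X\ge\lambda$, then $W-a_j\ge\omega_j$ gives
$$\sum_jD_j=X+\sum_{j\notin I}\omega_j+2\sum_{j\in I}(W-a_j)\ge\lambda+\omega.$$
Otherwise $X\le\lambda-W$, and so $\sum_{j\in I}D_j\ge W-\lambda$.

In both cases, $\sum D_j$ is at least the divisor. Summing $c(C_j)\ge\mathrm{OPT}(c)\,D_j$ over $j$ completes the proof. $\square$

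### 5.4 A cut of small radius yields an entry

PROPOSITION 5.4. *Let $(A,B,C)$ be a cut of finite quotient, and let $G/C$ have radius at most $R\ge1$. If $\beta$ is at least a suitable absolute constant times $R$, the value of the program is at most the quotient of this cut.*

PROOF. Take each dart at a vertex of $C$ once, with bit 1 exactly when its edge of $G$ leads to $A$. Up to an additive constant, these bits are the differences of the function $g$ that is 1 on $A$ and on the midpoints of edges touching $A$, and 0 elsewhere. The multiset therefore has signature 0, cost $c(C)$, $\omega=w(C)$ and $\lambda=w(A)$. Its divisor is $D(A,B,C)$. It remains to assemble it by pairwise unions whose signatures have norm $O(R)$.

Contract a spanning tree of each component of $G^\circ-C$, keeping loops. The resulting plane graph $H$ has radius $O(R)$ and the same faces as $G$. Its non-loop edges are the chosen darts, and all darts entering one contracted node have the same bit.

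For a set $P$ of edges of $H$, call a corner of $H$ *mixed* if exactly one of its two edges is in $P$. We claim that the atoms in $P$ have signature norm at most the number of mixed corners. The dart coordinates telescope around each vertex of $C$, leaving one term per mixed corner. The face coordinates telescope in the same way around each contracted node with bit 1. Here we may include the two ends of each loop in $P$, since their contributions cancel. This proves the claim.

Now form the vertex-face incidence graph of $H$, with one edge per corner. It has a breadth-first tree of depth $O(R)$. Its planar dual has one vertex of degree four for each edge of $H$, and the corners outside the tree form a spanning tree of this dual. Root the dual tree. For the edge set of each rooted subtree, the mixed corners form a fundamental cycle of the breadth-first tree, so there are $O(R)$ of them. The whole tree has none.

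Assemble each subtree from its root and its at most four child subtrees, skipping parts with no atoms. Every intermediate set has $O(R)$ mixed corners, as required. $\square$

PROOF OF THEOREM 5.1. Apply Lemma 5.2 with $t=\lceil\log(4/\epsilon)\rceil$, or with $t=\lceil\log W\rceil+2$ for the exact program. Choose $\beta=O(t)$ and apply Propositions 5.3 and 5.4. $\square$

## 6. CONCLUDING REMARKS

The bound on the divisors is essential to our proof. In Proposition 4.2, it forces a near-optimal derivation to pay for each critical vertex exactly once. A program with much larger divisors could average several tables, each of which is unreliable by itself. We do not know whether such averaging reduces the size.

The example also uses vertex costs at many different scales. It therefore gives no lower bound for uniform weights and costs, the case in which [2] proposed an approximation scheme. Theorem 5.1 provides a scheme of that form for all polynomially bounded weights.
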